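# Sparse Approximation in Minimax Classification: The Logarithmic Factor Depends on the Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*— For functions that have $k$-term approximations with $L_2$ error of order $k^{-\alpha}$, Yang (1999) obtained minimax upper and lower bounds that differ by a logarithmic factor, and suggested that such a factor is necessary. We give a counterexample in every fixed dimension $d$. Periodic Gaussian networks of unit $L_2$ norm, with $k$ free centers, unrestricted weights, and common bandwidth $\sigma\le1$, have squared Gaussian width of order $k\log(e+1/(k\sigma^d))$. For fixed $\sigma$ and $\alpha>1/2$, the logarithm therefore disappears from the entropy of the sparse approximation set and from its estimation and classification rates. For classification, it also disappears for monomials and for ordinary fixed-bandwidth Gaussians on the cube.**

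**In the other direction, the logarithm is necessary in both statistical problems for the trigonometric system, and only in estimation for the Haar system ($\alpha>1/2$). For $\alpha>1$, orthogonalizing the monomials makes the minimax classification rate strictly slower. Feature densities are assumed bounded, and the logarithmic lower bounds assume a polynomial search range.**

***Index Terms*— Gaussian width, metric entropy, minimax classification, radial basis networks, sparse approximation, sparse polynomials.**

## I. Introduction

Choosing $k$ terms from polynomially many candidates usually raises the effective dimension of a model from $k$ to $k\log k$. This paper shows that for some classical dictionaries, in any fixed number of variables, the effective dimension stays of order $k$.

### A. The Two Minimax Risks

The data are $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. Put $f(x)=P\{Y=1\mid X=x\}$. The Lebesgue density $h$ of $X$ is bounded by a known constant $A\ge1$. Unmarked $L_p$ norms refer to Lebesgue measure.

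For a class $\mathcal F$ of conditional probabilities, $R(\mathcal F;n)$ denotes the minimax value of $E\int(\hat f-f)^2h$. The minimax expected excess of the error probability over the Bayes error is denoted by $r(\mathcal F;n)$. In both cases the maximum is over $f$ and $h$. Let $M_p(\epsilon;\mathcal F)$ be the packing entropy in $L_p$. We use three known facts:

$$r(\mathcal F;n)\le2\sqrt{R(\mathcal F;n)},\tag{1}$$

$$M_2(\epsilon;\mathcal F)\le n\epsilon^2\quad\Longrightarrow\quad R(\mathcal F;n)\le C\epsilon^2,\tag{2}$$

$$r(\mathcal F;n)\le C\epsilon+C\sqrt{(1+M_1(\epsilon;\mathcal F))/n}.\tag{3}$$

Here $C$ depends only on $A$. For (1) and (2), see [21, Sec. I-C, Lemma 1, and the proof of Corollary 1]. Bound (3) comes from minimizing empirical error over the plug-in rules of an $L_1$ net [6, Ch. 28].

### B. Sparse Approximation Sets

Let $\Phi=(\phi_1,\phi_2,\ldots)$ be a sequence in $L_2$, let $\gamma_k=(k+1)^{-\alpha}$, and let $I_k>k$ be nondecreasing. The *sparse approximation set* $\mathcal S(\Phi)$ of [21], [22] consists of all $f$ with $\|f\|_2\le1$ and

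$$\inf_{l_1\le I_1,\ldots,l_k\le I_k}\ \inf_{a_1,\ldots,a_k}\Big\|f-\sum_{i=1}^ka_i\phi_{l_i}\Big\|_2\le\gamma_k,\qquad k\ge1.$$

We also allow $I_k=\infty$. The members with values in $[0,1]$ form $\tilde{\mathcal S}(\Phi)$. Requiring $l_i=i$ gives the *full approximation set*. For a linearly independent system with dense span, its $L_2$ entropy is of order $\epsilon^{-1/\alpha}$ [13].

Write

$$\epsilon_n=n^{-\alpha/(2\alpha+1)},\qquad\bar\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}.$$

Suppose also that $\phi_1=1$, that the full approximation set is uniformly bounded, and that $I_k$ grows at most polynomially. Then [21, Sec. IV-B] gives

$$\epsilon^{-1/\alpha}\preceq M_2(\epsilon;\mathcal S)\preceq\epsilon^{-1/\alpha}\log(1/\epsilon),\qquad\epsilon_n^2\preceq R(\tilde{\mathcal S};n)\preceq\bar\epsilon_n^{\,2},\qquad r(\tilde{\mathcal S};n)\preceq\bar\epsilon_n.\tag{4}$$

The symbols $\preceq$ and $\asymp$ mean inequality and equality up to constant factors.

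### C. Must One Pay for the Search?

Yang expected the entropy of $\mathcal S$ to be of strictly higher order than that of the full set, and the estimation risk to contain an extra logarithmic factor. We show that both expectations fail for Gaussian networks, while the upper bounds in (4) are all attained by other classical systems. Thus none of the bounds in (4) can be improved under the stated hypotheses.

Later work on sparse regression established a logarithmic price for orthogonal or nearly orthogonal dictionaries [15], [20], as in the sequence model [7]. The price can be avoided when the entire dictionary has small rank [16]. Abramovich and Grinshtein [1] obtained logarithmic lower bounds for sparse logistic classification. These results do not decide the question for highly correlated dictionaries of infinite rank.

For radial basis networks, standard risk bounds restrict the weights and contain a term of order $k\log n$ [11]. The closest result we know without a logarithm is due to Gassiat and van Handel [8]. They bound the local entropy of $k$-component location mixtures by a multiple of $k$. Their weights are nonnegative, and their constant depends on the mixture at which one localizes. Sparse approximation sets require signed weights and uniformity in that point. For univariate sums of complex exponentials, Ostrovskii [14] obtained a risk bound linear in $k$ up to logarithms; there a logarithm is unavoidable.

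In one variable, zero counting gives strong control of real exponential sums. Our main interest is $d\ge2$, where this tool is unavailable and the networks are not close to any one space of dimension $O(k)$.

### D. The Method

We represent dictionary elements as point evaluations on a space of holomorphic functions. Any $k$ evaluations are then shown to be controlled by $O(k)$ unit cells, each connected through the others to an evaluation point. Connectedness makes the number of possible configurations exponential in $k$.

Several ingredients are borrowed. The periodic transform is the Segal–Bargmann transform of the torus [9]. Forcing zeros through singular weights in Hörmander's estimate goes back to Bombieri [2]. Kernels of functions with prescribed vanishing are studied in complex geometry, for example in [17]. Counting connected sets is familiar from tree approximation [3] and greedy lattice animals [4]. In tree approximation connectedness is imposed on the approximant, whereas here it is proved for every choice of $k$ terms.

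Section II states the entropy results, Section III gives the minimax rates, and Section IV contains the proofs.

## II. Entropy of $k$-Term Combinations

For a dictionary $\mathcal D$, let $B_k(\mathcal D)$ be the set of real linear combinations of at most $k$ of its members with $L_2$ norm at most one. There is no restriction on the coefficients.

The Gaussian width $W(B)$ of a set $B\subset L_2$ is the supremum, over finite $B'\subset B$, of $E\max_{f\in B'}\langle f,g\rangle$. Here $g$ is a standard Gaussian vector in the span of $B'$. Sudakov's inequality [12, Ch. 3] states that

$$M_2(\epsilon;B)\le CW(B)^2/\epsilon^2.\tag{5}$$

### A. Periodic Gaussian Networks

Let

$$G_\sigma(t)=\sum_{m\in\mathbb Z^d}e^{-|t-m|^2/(2\sigma^2)},\qquad\mathcal G_\sigma=\{G_\sigma(\cdot-a):a\in[0,1)^d\}.$$

*Theorem 1:* For all $k\ge1$ and $0<\sigma\le1$,

$$W(B_k(\mathcal G_\sigma))^2\asymp k\log\Big(e+\frac1{k\sigma^d}\Big).\tag{6}$$

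Moreover, each $f\in B_k(\mathcal G_\sigma)$ satisfies

$$\|f\|_\infty\le C\sqrt{k/\sigma^d}.\tag{7}$$

The constants depend only on $d$.

*Remarks:*

1) Once $k\ge\sigma^{-d}$, the union over all choices of centers has the same order of width as the unit ball for a single choice.

2) Differences of $k$-term networks have $2k$ terms. For fixed $\sigma$, (5) and (6) therefore give a local entropy bound of order $k$, uniformly in the point of localization.

The next result shows that Theorem 1 cannot be explained by approximation from one linear space.

*Proposition 1:* Fix $d\ge2$ and $\sigma\le1$. For large $k$, any linear space that approximates every member of $B_k(\mathcal G_\sigma)$ within $1/2$ in $L_2$ has dimension at least $ck^{3/2}$.

### B. Dictionaries on the Cube

Without periodicity we obtain an $L_1$ bound, which is what (3) requires.

*Theorem 2:* Let $\mathcal D$ be one of the following dictionaries on $[0,1]^d$:

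1) the real exponentials $e^{\lambda\cdot t}$, $\lambda\in\mathbb R^d$;
2) the Gaussians $e^{-|t-a|^2/(2\sigma^2)}$, $a\in\mathbb R^d$, with $\sigma>0$ fixed;
3) the monomials of all degrees.

Then, for $k\ge1$ and $0<\epsilon\le1$,

$$M_1(\epsilon;B_k(\mathcal D))\le Ck\log(e/\epsilon)+C\log^{d+1}(e/\epsilon).\tag{8}$$

The constant depends only on $d$ and, in case 2), on $\sigma$.

## III. Minimax Rates for Sparse Approximation Sets

### A. Upper Bounds Without a Search Restriction

*Corollary 1:* Let $\alpha>0$ and let $I_k$ be arbitrary, possibly infinite.

1) If $\Phi\subset\{1\}\cup\mathcal G_\sigma$ for a fixed $\sigma\le1$, then
$$M_2(\epsilon;\mathcal S)\preceq\epsilon^{-1/\alpha},\qquad R(\tilde{\mathcal S};n)\preceq\epsilon_n^2,\qquad r(\tilde{\mathcal S};n)\preceq\epsilon_n.$$

2) If $\Phi$ is contained in one of the dictionaries of Theorem 2, then
$$M_1(\epsilon;\mathcal S)\preceq\epsilon^{-1/\alpha},\qquad r(\tilde{\mathcal S};n)\preceq\epsilon_n.$$

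### B. Exact Rates for Five Systems

Each of the following systems begins with $\phi_1=1$.

- The *Gaussian system* continues with $G_\sigma(\cdot-a_i)$, where $\sigma\le1$ is fixed and $(a_i)$ is any dense sequence of distinct points of the torus.
- The *Haar system* is the usual orthonormal wavelet basis on dyadic cubes, ordered by level.
- The *trigonometric system* is the real orthonormal tensor basis.
- The *monomials* and the orthonormal tensor *Legendre polynomials* are listed in the same order of multi-indices, by nondecreasing total degree.

*Theorem 3:* Let $d\ge1$ and $I_k\asymp k^\tau$ for some $\tau>1$. The following orders hold.

| System | Condition | $M_2(\epsilon;\mathcal S)$ | $R(\tilde{\mathcal S};n)$ | $r(\tilde{\mathcal S};n)$ |
|---|---|---|---|---|
| Gaussian | $\alpha>1/2$ | $\epsilon^{-1/\alpha}$ | $\epsilon_n^2$ | $\epsilon_n$ |
| Haar | $\alpha>1/2$ | $\epsilon^{-1/\alpha}\log(1/\epsilon)$ | $\bar\epsilon_n^{\,2}$ | $\epsilon_n$ |
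| Trigonometric | $\alpha>1/2$ | $\epsilon^{-1/\alpha}\log(1/\epsilon)$ | $\bar\epsilon_n^{\,2}$ | $\bar\epsilon_n$ |
| Legendre | $\alpha>1$ | $\epsilon^{-1/\alpha}\log(1/\epsilon)$ | $\bar\epsilon_n^{\,2}$ | $\bar\epsilon_n$ |

For the monomials and $\alpha>1$, one has $r(\tilde{\mathcal S};n)\asymp\epsilon_n$. All five systems satisfy the hypotheses of (4).

*Remarks:*

1) The first row is the counterexample. The lower bounds for orthonormal systems follow a familiar pattern and are included to show that both ends of (4) occur.

2) The first $k$ monomials and the first $k$ Legendre polynomials span the same space for every $k$. Their full approximation sets coincide, yet their sparse classification rates differ.

3) Suppose that $d\ge2$ and $I_k=\infty$. The Gaussian sparse set contains $\gamma_kB_k(\mathcal G_\sigma)$. By Proposition 1, its error of approximation by $m$-dimensional spaces is at least of order $m^{-2\alpha/3}$. Its entropy nevertheless has the order of a full set with error $m^{-\alpha}$.

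4) We do not determine the $L_2$ entropy or the estimation rate for the dictionaries of Theorem 2. The procedures behind (2) and (3) use nets, and no computational efficiency is claimed.

## IV. Proofs of the Results

The letters $c,C$ denote positive constants that may change from line to line. Through the proof of Theorem 1 they depend only on $d$. Afterwards they may also depend on the other fixed parameters. We pass between coverings and packings by changing the radius by a factor of two.

### A. Two Spaces of Holomorphic Functions

Write $z=x+iy$. In each setting below, $\mathcal B$ is the space of holomorphic functions on a manifold $\Omega$ with

$$\|F\|_{\mathcal B}^2=\int_\Omega|F|^2e^{-\psi}\,dx\,dy<\infty.$$

We specify scale functions $s_j$ and put

$$\psi_1=\psi-2\sum_j\log s_j,\qquad K(z)=\sup_{\|F\|_{\mathcal B}\le1}|F(z)|^2.$$

*Periodic setting:* Take $\Omega=(\mathbb C/\sigma^{-1}\mathbb Z)^d$, $s_j=1$, and $\psi=|y|^2$. For $g\in L_2([0,1]^d)$, define

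$$Tg(z)=(\sigma/\sqrt\pi)^{d/2}\sum_{\xi\in\mathbb Z^d}\hat g(\xi)e^{-2\pi^2\sigma^2|\xi|^2+2\pi i\sigma\xi\cdot z}.$$

Parseval's identity and a Gaussian integral show that $T$ is an isometry from complex $L_2$ into $\mathcal B$. Laurent expansion shows that it is onto. Also,

$$K(z)=e^{|y|^2}(\sigma/\sqrt\pi)^d\sum_\xi e^{-|y+2\pi\sigma\xi|^2}\asymp e^{|y|^2},$$

uniformly for $\sigma\le1$. For real $\lambda$ we have $Tg(\lambda)=\int u_\lambda g$, where $u_\lambda$ is a positive multiple of $G_\sigma(\cdot-\sigma\lambda)$.

*Exponential setting:* Take $\Omega=\mathbb C^d$, $s_j=(1+x_j^2)^{1/2}$, and $\psi=\sum_j(2s_j-\log s_j)$. Define $w$ by

$$\frac1{w(t)}=(2\pi)^d\int_{\mathbb R^d}e^{2x\cdot t-\psi(x)}\,dx.$$

The integral is finite exactly on $Q=(-1,1)^d$. Since $e^{-\psi}\asymp\prod_j(1+|x_j|)e^{-2|x_j|}$, we have $w(t)\asymp\prod_j(1-t_j^2)^2$ on $Q$. For $g\in L_2(Q)$, put

$$Tg(z)=\int_Qg(t)\sqrt{w(t)}\,e^{z\cdot t}\,dt.$$

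Plancherel's theorem in $y$ shows that $T$ is an isometry.

To see that it is onto, let $F\in\mathcal B$. The mean value inequality bounds the $L_2$ norms of $F(x+i\,\cdot)$ locally uniformly in $x$. Such a function is a Fourier–Laplace transform [18, Ch. III, Theorem 2.3]. Plancherel's theorem then shows that the transformed function vanishes outside $Q$ and has the form $g\sqrt w$ with $g\in L_2(Q)$.

Here $u_\lambda(t)=\sqrt{w(t)}e^{\lambda\cdot t}$ and $K(z)=\int_Qw(t)e^{2x\cdot t}dt$. We use the elementary estimate

$$\int_{-1}^1(1-|t|)^me^{2xt}\,dt\asymp e^{2|x|}(1+|x|)^{-m-1},\qquad m=2,3.\tag{9}$$

*Common properties:* In both settings the following hold.

- **(P1)** $K\asymp e^{\psi_1}$.
- **(P2)** The weight $\psi$ is a sum of $d$ functions. The $j$th depends on one real coordinate of $z_j$ and has second derivative between $s_j^{-2}$ and $2s_j^{-2}$.
- **(P3)** The function $3\psi-\psi_1$ is plurisubharmonic.

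In the periodic setting these are immediate. In the exponential setting, (P1) follows from (9), the second derivative is $(s_j^2+2s_j-2)/s_j^4$, and $3\psi-\psi_1=4\sum_js_j$ is convex.

Give the $j$th factor of $\Omega$ the length element $|dz_j|/s_j$. Let $\rho$ be the maximum of the resulting $d$ distances, and let $D(z,r)$ be its open balls. Each $s_j$ is $1$-Lipschitz in the Euclidean distance, so $\log s_j$ is $1$-Lipschitz for $\rho$. The ball $D(z,r)$ lies between the polydiscs with radii $(1-e^{-r})s_j(z)$ and $(e^r-1)s_j(z)$. For fixed $r$, it therefore has measure of order one under $dx\,dy/\prod_js_j^2$.

On the polydisc with radii $s_j(z)/2$, (P2) shows that $\psi$ is within $C$ of the real part of a complex affine function $q$. The mean value inequality for $Fe^{-q/2}$ gives

$$|F(z)|^2e^{-\psi_1(z)}\le C\int_{D(z,1)}|F|^2e^{-\psi}.\tag{10}$$

Fix a maximal set of points of $\Omega$ with mutual distances at least one. Call them *vertices*, and join two vertices if their distance is less than two. Their unit balls cover $\Omega$. By the volume estimate, their balls of radius two have bounded overlap, and the graph has maximum degree $\Delta\le C$. The vertices whose unit balls meet a given connected set form a connected subgraph.

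For a vertex set $\mathcal A$, write $\mathcal A^+=\bigcup_{p\in\mathcal A}D(p,2)$. Property (P1) gives

$$\int_{\mathcal A^+}Ke^{-\psi}\le C|\mathcal A|.\tag{11}$$

We also need a counting fact. Given a set of roots, there are at most $2^{\Delta m}$ vertex sets of size at most $m$ that contain the roots and have a root in every component. Indeed, such a set can be explored from its roots by recording, at each discovered vertex, which neighbors belong to it.

### B. Localization

We use the following form of Hörmander's theorem [10], [5, Théorème 4.1]. Let $a$ be smooth on $\Omega$, with positive diagonal complex Hessian $\operatorname{diag}(a_j)$. Let $b\not\equiv-\infty$ be plurisubharmonic. If $\omega=\sum_j\omega_j\,d\bar z_j$ is locally square integrable and $\bar\partial$-closed, then $\bar\partial u=\omega$ has a solution with

$$\int|u|^2e^{-a-b}\le C\int\sum_j\frac{|\omega_j|^2}{a_j}e^{-a-b},\tag{12}$$

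provided that the right side is finite. Both of our manifolds are Stein and flat, and $dz_1\wedge\cdots\wedge dz_d$ identifies functions with $(d,0)$-forms, so the theorem applies.

*Lemma 1:* In either setting, let $\Lambda$ be a set of at most $k$ real points. There is a vertex set $\mathcal A$ with the following properties.

1) $|\mathcal A|\le Ck$.
2) Every component of $\mathcal A$ has a vertex whose unit ball meets $\Lambda$.
3) For all $f\in\operatorname{span}\{u_\lambda:\lambda\in\Lambda\}$ and all $g\in L_2$,
$$\Big|\int fg\Big|^2\le C\|f\|_2^2\int_{\mathcal A^+}|Tg|^2e^{-\psi}.\tag{13}$$

*Proof of Lemma 1:* Let $J\subset\mathcal B$ consist of the functions whose derivatives of all orders less than $6d$ vanish on $\Lambda$. Its orthogonal complement has an orthonormal basis $E_1,\ldots,E_N$ with $N\le(6d)^dk$. Put

$$K_J(z)=\sup_{F\in J,\ \|F\|_{\mathcal B}\le1}|F(z)|^2=K(z)-\sum_{i=1}^N|E_i(z)|^2.$$

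This function is continuous and not identically zero, and $\log K_J$ is plurisubharmonic. By the Schwarz lemma,

$$K_J(z)=O(|z-\lambda|^{12d})\qquad\text{near each }\lambda\in\Lambda.\tag{14}$$

Choose $c_0>0$ such that $K\ge2c_0e^{\psi_1}$, and define

$$v=\log K_J-\psi_1,\qquad U_0=\{v<\log c_0\}.$$

The set $U_0$ is open and contains $\Lambda$. On it, $\sum_i|E_i|^2e^{-\psi_1}\ge c_0$. If $D(p,1)$ meets $U_0$, then (10) gives

$$\int_{D(p,2)}\sum_i|E_i|^2e^{-\psi}\ge c.$$

The integral over $\Omega$ equals $N$. By bounded overlap, at most $Ck$ vertices have this property.

Let $U$ be the union of the components of $U_0$ that meet $\Lambda$. Let $\mathcal A$ consist of the vertices whose unit balls meet $U$. Properties 1) and 2) follow. It remains to show that the other components, whose union is the open set $U'=U_0\setminus U$, can be discarded.

Define $\tilde v=\log c_0$ on $U'$ and $\tilde v=v$ elsewhere. We claim that

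$$b=\psi/2+\tilde v/6$$

is plurisubharmonic. The function $b_1=\psi/2+v/6$ is plurisubharmonic by (P3), and $b_0=\psi/2+(\log c_0)/6$ is plurisubharmonic by (P2). A boundary point of $U'$ cannot belong to $U_0$, so $b_0=b_1$ on $\partial U'$. Hence $b$ is continuous with values in $[-\infty,\infty)$. Away from $\partial U'$ it agrees locally with $b_0$ or $b_1$. At a point of $\partial U'$ it inherits the submean inequality from $b_1$, because $b\ge b_1$ everywhere, with equality at that point. This proves the claim.

Put $\Psi=\psi/2+b=\psi+\tilde v/6$. By (P1), the definition of $\tilde v$, and (14), respectively,

- $e^{-\psi}\le Ce^{-\Psi}$ on $\Omega$;
- $e^{-\Psi}\le Ce^{-\psi}$ outside $U$;
- $e^{-\Psi}\ge c_\lambda|z-\lambda|^{-2d}$ near each $\lambda\in\Lambda$, for some $c_\lambda>0$.

Let

$$\chi(z)=\Big(1-\rho\Big(z,\bigcup_{p\in\mathcal A}D(p,1)\Big)\Big)_+.$$

This locally Lipschitz function equals one on $U$ and vanishes outside $\mathcal A^+$. It satisfies $|\partial\chi/\partial\bar z_j|\le1/s_j$ almost everywhere.

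Put $F=Tg$, and apply (12) with $a=\psi/2$ and $\omega=\bar\partial(\chi F)=F\bar\partial\chi$. Here $a_j\ge1/(8s_j^2)$, and $\omega$ vanishes on $U$. We obtain a solution $u$ with

$$\int|u|^2e^{-\Psi}\le C\int_{\mathcal A^+}|F|^2e^{-\psi}.$$

The function $u$ is holomorphic on $U$. Since $|z-\lambda|^{-2d}$ is not locally integrable, $u(\lambda)=0$ for every $\lambda\in\Lambda$. Therefore $\tilde F=\chi F-u$ is holomorphic on $\Omega$, agrees with $F$ on $\Lambda$, and satisfies

$$\|\tilde F\|_{\mathcal B}^2\le C\int_{\mathcal A^+}|F|^2e^{-\psi}.$$

Write $\tilde F=T\tilde g$. Agreement on $\Lambda$ means that $\int fg=\int f\tilde g$. The Cauchy–Schwarz inequality now gives (13). ∎

*Lemma 2:* Let $0\le\eta\le1$ be measurable, and put $K_\eta(z)=\sup_{\|g\|_2\le1}|T(\eta g)(z)|^2$. Let $\mathfrak E$ be a finite family of measurable subsets of $\Omega$. Suppose that for every $\Lambda$ of size at most $k$, the set $\mathcal A^+$ of Lemma 1 is contained in a member of $\mathfrak E$. Then

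$$W\big(\eta B_k(\{u_\lambda\})\big)^2\le C\max_{V\in\mathfrak E}\int_VK_\eta e^{-\psi}+C\log|\mathfrak E|.$$

*Proof of Lemma 2:* Fix a finite subset of $\eta B_k$, and let $g$ be standard Gaussian in its span. Set

$$q_V(g)=\Big(\int_V|T(\eta g)|^2e^{-\psi}\Big)^{1/2}.$$

By (13), the maximum that defines the width is at most $C\max_Vq_V(g)$. Bessel's inequality gives $Eq_V(g)^2\le\int_VK_\eta e^{-\psi}$. Each $q_V$ is $1$-Lipschitz, since $T$ is an isometry. Gaussian concentration [12, Ch. 1] therefore yields

$$E\max_Vq_V(g)\le\max_VEq_V(g)+C\sqrt{\log|\mathfrak E|}.\qquad∎$$

### C. The Entropy Bounds

*Proof of Theorem 1:* Work in the periodic setting. At most $N_0\le C\sigma^{-d}$ vertices have unit balls that meet the real torus. Each set $\mathcal A$ of Lemma 1 can be rooted at $k$ or fewer of them. The number of possible sets is thus at most

$$\binom{N_0+k}{k}2^{Ck}\le\exp\{Ck\log(e+1/(k\sigma^d))\}.$$

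Lemma 2 with $\eta=1$, together with (11), proves the upper bound in (6).

All Fourier coefficients of $G_\sigma$ are nonzero, so distinct translates are linearly independent. Hence $B_k$ contains a $k$-dimensional unit ball, and $W\ge c\sqrt k$. This suffices when $1/(k\sigma^d)$ is bounded.

Otherwise, take centers on the grid $q^{-1}\mathbb Z^d$ in the torus, where $q=\lfloor1/(C_0\sigma)\rfloor$. In the Gram matrix of the normalized translates, each off-diagonal row sum is at most

$$\sum_{m\in\mathbb Z^d\setminus\{0\}}e^{-|m|^2/(4q^2\sigma^2)}\le\frac12$$

when $C_0$ is large. The eigenvalues therefore lie in $[1/2,3/2]$. Form $k$ disjoint blocks of $L=\lfloor q^d/k\rfloor\ge2$ translates. Choose one from each block and divide their sum by $\sqrt{2k}$. These functions belong to $B_k$. The Sudakov–Fernique comparison with an orthonormal system gives $W\ge c\sqrt{k\log L}$, completing (6).

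For (7), let $g$ be a Fejér kernel centered at $t_0$. Since $|\hat g|\le1$,

$$|Tg(z)|\le C\sigma^{d/2}e^{|y|^2/2}\sum_\xi e^{-|y+2\pi\sigma\xi|^2/2}\le C\sigma^{-d/2}e^{|y|^2/2}.$$

Thus (13) gives $|\int fg|^2\le Ck\sigma^{-d}$. As the order of the kernel increases, $\int fg\to f(t_0)$. ∎

*Proof of Proposition 1:* It suffices to take $d=2$. In higher dimensions, set the remaining coordinates of all centers to zero, which multiplies every network by the same function of those coordinates.

Let $q$ be the largest integer with $68q^4\le k$, and put $m=17q^2$. There are at least $cq^2$ pairwise nonparallel primitive vectors $v\in\mathbb Z^2$ with $q\le|v|\le2q$. For each of them, let $v^\perp$ be its rotation through a right angle, and define

$$\Gamma_v=\mathbb Zv+\mathbb Zmv^\perp,\qquad P_v=\{sv+tmv^\perp:|s|\le1/4,\ 1/8\le t\le1/4\}.$$

The rectangle $P_v$ contains at least $cq^4$ integer points. Its points make an angle of at most $2/m$ with $v^\perp$. Two of our directions differ by at least $1/(4q^2)>4/m$, so the rectangles are disjoint.

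The annihilator $H_v$ of $\Gamma_v$ in the torus has $m|v|^2\le k$ points. For an integer point $\xi\in P_v$, the complex network $\sum_{a\in H_v}e^{2\pi i\xi\cdot a}G_\sigma(t-a)$ is a nonzero multiple of

$$\sum_{\nu\in\Gamma_v}e^{-2\pi^2\sigma^2(|\xi+\nu|^2-|\xi|^2)}e^{2\pi i(\xi+\nu)\cdot t}.$$

We have $|\xi+\nu|^2-|\xi|^2\ge|\nu|^2/2$, and every nonzero $\nu\in\Gamma_v$ has length at least $q$. The last sum is therefore within $o(1)$ of $e^{2\pi i\xi\cdot t}$ in $L_2$, uniformly in $v$ and $\xi$.

Apply the assumed approximation to the real and imaginary parts. The complexified space then approximates at least $cq^6$ orthonormal exponentials within $1/2+o(1)$. Summing the squared norms of their projections shows that its dimension is at least $c'q^6\ge c''k^{3/2}$. ∎

*Proof of Theorem 2:* Work in the exponential setting. The real points now meet infinitely many unit balls, and the first step deals with this.

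*Step 1: A width bound.* Let $0<\delta\le1/2$, and let $\eta$ be the indicator of $(1-\delta)Q$. We show that

$$W\big(\eta B_k(\{u_\lambda\})\big)^2\le Ck',\qquad k'=k+\log^d(1/\delta).\tag{15}$$

Put $\Theta(z)=\max_j\log s_j(z)$. This function is $1$-Lipschitz for $\rho$. Since $\eta^2\le(1-|t_j|)/\delta$ for every $j$, (9) gives

$$\int_{D(p,2)}K_\eta e^{-\psi}\le C\min\{1,\delta^{-1}e^{-\Theta(p)}\}.\tag{16}$$

The length coordinates on the real points are $\operatorname{arsinh}x_j$. Hence the real box $\{\Theta\le i\}$ meets the unit balls of at most $C(i+1)^d$ vertices. Likewise, a real point $\lambda$ can be joined to zero by a path that meets at most $C(\Theta(\lambda)+1)$ of these balls.

Let $i_0=\lceil4\log(1/\delta)\rceil$, and let $C_1\ge4$ be a large constant. For each component of $\mathcal A$, choose a root whose unit ball contains some $\lambda\in\Lambda$. If the component has $m$ vertices, call it *remote* when

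$$\Theta(\lambda)>\max\{i_0,C_1m\}.$$

Let $\Xi_i$ be the union, over all $\Lambda$, of the remote components with $i\le\Theta(\lambda)<i+1$. Each vertex of $\Xi_i$ is within graph distance $(i+1)/C_1$ of one of at most $C(i+2)^d$ roots. For large enough $C_1$,

$$|\Xi_i|\le C(i+2)^d(\Delta+1)^{(i+1)/C_1}\le Ce^{i/4}.$$

A vertex $p$ of such a component has $\rho(p,\lambda)\le2m$, so $\Theta(p)\ge\Theta(\lambda)-2m\ge i/2$. With $\Xi=\bigcup_{i\ge i_0}\Xi_i$, (16) yields

$$\int_{\Xi^+}K_\eta e^{-\psi}\le C\delta^{-1}\sum_{i\ge i_0}e^{-i/4}\le C.\tag{17}$$

Now take the components that are not remote. Add all vertices whose unit balls meet the real box $\{\Theta\le i_0\}$. For each of these components with $\Theta(\lambda)>i_0$, also add the vertices along a path from $\lambda$ to zero. Such a component has $\Theta(\lambda)\le C_1m$, so its path adds at most $Cm$ vertices.

The result is a connected set $\mathcal A'$ of at most $Ck'$ vertices. It contains a fixed vertex whose unit ball contains zero, so there are at most $e^{Ck'}$ possibilities for it. Since $\mathcal A\subset\mathcal A'\cup\Xi$, Lemma 2, (16), and (17) prove (15).

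*Step 2: Iteration.* Let $\Sigma_k$ be the set of real exponential sums with at most $k$ terms. For $1/2\le r\le1$, put

$$\|f\|_{(r)}^2=\int_{rQ}f(t)^2\prod_j(r^2-t_j^2)^2\,dt.$$

Fix $0<\delta\le1/2$, and set

$$N=\lceil(d+1)\log_2(4/\delta)\rceil,\qquad r_i=(1-\delta/(2N))^i.$$

The weights decrease with $i$. By rescaling (15) and using (5), the $\|\cdot\|_{(r_i)}$ unit ball of $\Sigma_{2k}$ has $1/2$-packing entropy in $\|\cdot\|_{(r_{i+1})}$ at most

$$H=C\big(k+\log^d(2N/\delta)\big).$$

Suppose that a subset of $\Sigma_k$ is covered by $\|\cdot\|_{(r_i)}$ balls of radius $2^{-i}$ with centers in $\Sigma_k$. Subtracting a center gives elements of $\Sigma_{2k}$. Taking maximal separated subsets, we can therefore replace each ball by at most $e^H$ balls of radius $2^{-i-1}$ in $\|\cdot\|_{(r_{i+1})}$, again centered in $\Sigma_k$.

We have $\|f\|_{(1)}\le\|f\|_{L_2(Q)}$. Also $r_N\ge1-\delta/2$, so

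$$\|f\|_{L_2((1-\delta)Q)}\le(4/\delta)^d\|f\|_{(r_N)}.$$

After $N$ steps, the $L_2(Q)$ unit ball of $\Sigma_k$ has a $\delta$-cover in $L_2((1-\delta)Q)$ with log-cardinality at most

$$NH\le Ck\log(1/\delta)+C\log^{d+1}(1/\delta).\tag{18}$$

*Step 3: The three dictionaries.* A function of unit $L_2$ norm has $L_1$ norm $O(\sqrt\delta)$ on a set of measure $O(\delta)$. For exponentials, an affine change of variables and (18) with $\delta=c\epsilon^2$ thus prove (8).

A combination of $k$ ordinary Gaussians is a member of $\Sigma_k$ multiplied by $e^{-|t|^2/(2\sigma^2)}$. This factor is bounded above and below on the cube, so the same argument applies.

For monomials in $x\in[0,1]^d$, take $\delta\le e^{-2}$, put $\ell=\log(1/\delta)$, and substitute $x_j=e^{-\ell(1-t_j)/2}$. A $k$-term polynomial becomes a member of $\Sigma_k$. The Jacobian lies between $\delta^d$ and $\delta^{-d}$. Apply (18) with $\delta^{d+1}$ in place of $\delta$. This covers $B_k$ to $L_2$ accuracy $\delta$ outside a subset of $[0,1]^d$ of measure $O(\delta)$. Again take $\delta=c\epsilon^2$. ∎

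### D. The Minimax Upper Bounds

*Lemma 3:* Let $p\in\{1,2\}$. Suppose that for some fixed $m$,

$$M_p(\epsilon;B_k(\Phi))\le Ck\log^m(e/\epsilon)\qquad(k\ge1,\ 0<\epsilon\le1).$$

Then $M_p(\epsilon;\mathcal S(\Phi))\preceq\epsilon^{-1/\alpha}$ for every choice of $I_k$.

*Proof of Lemma 3:* For $f\in\mathcal S$, choose a $2^j$-term approximation $f_j$ with error at most $2\gamma_{2^j}$, and put $f_{-1}=0$. Then

$$f_j-f_{j-1}\in C2^{-j\alpha}B_{2^{j+1}}(\Phi).$$

For $0\le j\le J$, cover this set to accuracy $2^{-J\alpha}2^{-(J-j)}$. Sums of the centers cover $\mathcal S$ to accuracy $C2^{-J\alpha}$. The log-cardinality is at most

$$C\sum_{j=0}^J2^j(J-j+1)^m\le C2^J.\qquad∎$$

*Proof of Corollary 1:* Part 2) follows from Theorem 2, Lemma 3, and (3).

For part 1), we must allow for the constant term. If $f\in B_k(\{1\}\cup\mathcal G_\sigma)$, then

$$f=\int f+\int_{[0,1]^d}\big(f-f(\cdot+a)\big)\,da,\tag{19}$$

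and each difference belongs to $2B_{2k}(\mathcal G_\sigma)$. Passing to a closed convex hull does not change the Gaussian width. Theorem 1 therefore gives $W(B_k(\{1\}\cup\mathcal G_\sigma))\le C\sqrt k$.

By (5), the entropy at radius $1/2$ is $O(k)$. Halving the radius repeatedly, as in Step 2 above but with a fixed norm, gives $M_2(\epsilon;B_k)\le Ck\log(e/\epsilon)$. Now apply Lemma 3, (2), and (1). ∎

### E. The Minimax Lower Bounds

We take $h=1$ and use one family of priors for all five systems.

*Lemma 4:* Let $e_{b,i}$, for $1\le b\le k$ and $1\le i\le L$, be orthonormal. Put $\theta=\sum_b\varepsilon_be_{b,i_b}$, where the signs $\varepsilon_b$ and the indices $i_b$ are independent and uniform. Suppose that $a>0$ and that every function $1/2+a\theta$ belongs to a class $\mathcal F$ of conditional probabilities. With $\zeta^2=32na^2/\log(2L)$,

$$R(\mathcal F;n)\ge a^2k(1-\zeta^2),\qquad r(\mathcal F;n)\ge a\big(E\|\theta\|_1-\zeta\sqrt k\big).$$

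*Proof of Lemma 4:* Put $\ell=\log(2L)$. For $v\in\mathbb R^L$ with $|v|=t$,

$$\frac1L\sum_i\cosh v_i\le1+\frac{\cosh t-1}{L}\le e^{2t^2/\ell}.$$

The first inequality follows from the power series. For the second, if $t\le\ell/2$, then $(\cosh t-1)/L\le t^2/\sqrt{2L}\le t^2/\ell$. If $t>\ell/2$, the middle expression is at most $e^t\le e^{2t^2/\ell}$.

By independence, $Ee^{\langle v,\theta\rangle}\le e^{2\|v\|_2^2/\ell}$ for all $v\in L_2$. Let $\bar\theta$ be the posterior mean of $\theta$, and let $D$ be the Kullback–Leibler divergence of the posterior from the prior. The variational inequality for relative entropy gives

$$\langle v,\bar\theta\rangle\le D+2\|v\|_2^2/\ell.$$

Taking $v=\ell\bar\theta/4$ yields $\|\bar\theta\|_2^2\le8D/\ell$.

The mutual information $ED$ is at most the average divergence of the sample law from its law under $f=1/2$. Bounding divergence by chi-square distance gives $ED\le4na^2k$. Hence $E\|\bar\theta\|_2^2\le\zeta^2k$.

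The Bayes estimation risk is $a^2(k-E\|\bar\theta\|_2^2)$, which proves the first bound. A classifier coded as $s\in\{-1,1\}$ has regret $a(\|\theta\|_1-\langle\theta,s\rangle)$. Since $E\langle\theta,s\rangle=E\langle\bar\theta,s\rangle\le\zeta\sqrt k$, the second bound follows. ∎

*Proof of Theorem 3:* We first check the hypotheses of (4).

The Gaussian system has dense span. Indeed, a function orthogonal to it has a convolution with $G_\sigma$ that vanishes on a dense set, so all its Fourier coefficients vanish. The system is linearly independent, because a finite atomic measure whose nonzero-frequency Fourier coefficients all vanish is zero. Both properties are standard for the other systems.

On the span of the first $k$ elements, we have

$$\|g\|_\infty\le C\sqrt k\,\|g\|_2\tag{20}$$

for the Gaussian, Haar, and trigonometric systems. In the Gaussian case this follows from (7) and (19). The $i$th Legendre polynomial has supremum norm at most $C\sqrt i$, so for the two polynomial systems (20) holds with $k$ in place of $\sqrt k$. Summing over dyadic differences of approximants shows that the full approximation sets are uniformly bounded under the stated conditions on $\alpha$.

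*Upper bounds.* Corollary 1 and (4) give all of them except the classification bound for the Haar system. If $f\in B_k$ for that system, its terms at levels $j$ and higher have total $L_1$ norm at most $\sqrt k\,2^{-jd/2}$. Choose $2^{jd}\asymp k/\epsilon^2$ so that this is at most $\epsilon/4$. The remaining part lies in one of at most $\binom{2^{jd}}k$ unit balls of dimension $k$. Hence $M_1(\epsilon;B_k)\le Ck\log(e/\epsilon)$, and Lemma 3 and (3) apply.

*Membership in the class.* In each construction below, $1/2+a\theta$ has an admissible exact representation with $C_0k$ terms, for a fixed integer $C_0$. We set

$$a=\gamma_{C_0k}/\sqrt k.$$

With fewer terms, the constant $1/2$ approximates it with error $\gamma_{C_0k}$. Thus $1/2+a\theta\in\tilde{\mathcal S}$ as soon as $a\|\theta\|_\infty\le1/2$.

*Lower bounds without the logarithm.* Take $L=1$.

- For the Gaussian system, choose an orthonormal basis $e_1,\ldots,e_k$ of the span of its first $k$ elements. By (20), $\sum_be_b^2\le Ck$. Thus $a\|\theta\|_\infty\le Ck^{1/2-\alpha}$, and Khintchine's inequality gives
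$$E\|\theta\|_1\ge c\int\Big(\sum_be_b^2\Big)^{1/2}\ge\frac c{\sqrt k}\int\sum_be_b^2=c\sqrt k.$$

- For the Haar system, choose $k$ wavelets with disjoint supports at the first level $j$ with $2^{jd}\ge k$. They are among the first $C_0k$ elements. We have $a\|\theta\|_\infty\le Ck^{-\alpha}$ and $\|\theta\|_1\ge c\sqrt k$.

- For the monomials, choose the first $k$ Legendre polynomials. Then $a\|\theta\|_\infty\le Ck^{1-\alpha}$. Normalized univariate Legendre polynomials are bounded by $C(t(1-t))^{-1/4}$ [19, Theorem 7.3.3]. Their tensor products therefore have bounded $L_3$ norms, and Hölder's inequality bounds their $L_1$ norms below. It follows that
$$E\|\theta\|_1\ge c\int\Big(\sum_be_b^2\Big)^{1/2}\ge\frac c{\sqrt k}\sum_b\|e_b\|_1\ge c'\sqrt k.\tag{21}$$

Choose $k=\lceil C_2n^{1/(2\alpha+1)}\rceil$. A large constant $C_2$ makes $\zeta$ as small as required, and $a\|\theta\|_\infty\to0$ in all three cases. Lemma 4 gives $R\succeq\epsilon_n^2$ and $r\succeq\epsilon_n$.

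*Lower bounds with the logarithm.* Take $L=\lfloor k^\beta\rfloor$, where $0<\beta<\min\{1,\tau-1\}$. For the Legendre system, also require $\beta<2(\alpha-1)$.

For the trigonometric and Legendre systems, use the first $kL$ elements. For the Haar system, use $kL$ wavelets with disjoint supports at the first level with $2^{jd}\ge kL$. For large $k$, all these elements have index at most $I_k$. The $k$ selected terms can then occupy positions $k+1,\ldots,2k$, so $C_0=2$ is admissible.

For the trigonometric, Legendre, and Haar systems, respectively, $a\|\theta\|_\infty$ is at most

$$Ck^{1/2-\alpha},\qquad Ck^{1-\alpha}\sqrt L,\qquad Ck^{-\alpha}\sqrt L.$$

All three bounds tend to zero. In the first two cases the $L_1$ norms of the basis functions are bounded below, so (21) holds conditionally on the selected indices.

Choose $k=\lceil C_2(n/\log n)^{1/(2\alpha+1)}\rceil$. Then $\log(2L)\ge c\log n$, and a large $C_2$ again makes $\zeta$ small. Lemma 4 gives $R\succeq\bar\epsilon_n^{\,2}$ for all three systems, and $r\succeq\bar\epsilon_n$ for the trigonometric and Legendre systems.

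*Entropy lower bounds.* If $R\succeq\bar\epsilon_n^{\,2}$, then (2) forces

$$M_2(c\bar\epsilon_n;\mathcal S)>c^2n\bar\epsilon_n^{\,2}\asymp\bar\epsilon_n^{-1/\alpha}\log(1/\bar\epsilon_n)$$

for a small constant $c$. Consecutive values of $\bar\epsilon_n$ are comparable, so monotonicity extends the bound to all small radii. For the Gaussian system, the same argument with $\epsilon_n$ gives $M_2(\epsilon;\mathcal S)\succeq\epsilon^{-1/\alpha}$. ∎

## References

[1] F. Abramovich and V. Grinshtein, "High-dimensional classification by sparse logistic regression," *IEEE Trans. Inform. Theory*, vol. 65, pp. 3068–3079, 2019.

[2] E. Bombieri, "Algebraic values of meromorphic maps," *Invent. Math.*, vol. 10, pp. 267–287, 1970.

[3] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, "Tree approximation and optimal encoding," *Appl. Comput. Harmon. Anal.*, vol. 11, pp. 192–226, 2001.

[4] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten, "Greedy lattice animals I: Upper bounds," *Ann. Appl. Probab.*, vol. 3, pp. 1151–1169, 1993.

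[5] J.-P. Demailly, "Estimations $L^2$ pour l'opérateur $\bar\partial$ d'un fibré vectoriel holomorphe semi-positif au-dessus d'une variété kählérienne complète," *Ann. Sci. École Norm. Sup.*, vol. 15, pp. 457–511, 1982.

[6] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer-Verlag, 1996.

[7] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, pp. 277–303, 1994.

[8] E. Gassiat and R. van Handel, "The local geometry of finite mixtures," *Trans. Amer. Math. Soc.*, vol. 366, pp. 1047–1072, 2014.

[9] B. C. Hall, "The Segal–Bargmann 'coherent state' transform for compact Lie groups," *J. Funct. Anal.*, vol. 122, pp. 103–151, 1994.

[10] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, pp. 89–152, 1965.

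[11] A. Krzyżak and T. Linder, "Radial basis function networks and complexity regularization in function learning," *IEEE Trans. Neural Networks*, vol. 9, pp. 247–256, 1998.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer-Verlag, 1991.

[13] G. G. Lorentz, "Metric entropy and approximation," *Bull. Amer. Math. Soc.*, vol. 72, pp. 903–937, 1966.

[14] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[15] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inform. Theory*, vol. 57, pp. 6976–6994, 2011.

[16] P. Rigollet and A. Tsybakov, "Exponential screening and optimal rates of sparse estimation," *Ann. Statist.*, vol. 39, pp. 731–771, 2011.

[17] J. Ross and D. Witt Nyström, "Envelopes of positive metrics with prescribed singularities," *Ann. Fac. Sci. Toulouse Math.*, vol. 26, pp. 687–727, 2017.

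[18] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, NJ: Princeton Univ. Press, 1971.

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: Amer. Math. Soc., 1975.

[20] Z. Wang, S. Paterlini, F. Gao, and Y. Yang, "Adaptive minimax estimation over sparse $\ell_q$-hulls," arXiv:1108.1961.

[21] Y. Yang, "Minimax nonparametric classification—Part I: Rates of convergence," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2271–2284, 1999.

[22] Y. Yang and A. R. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, pp. 1564–1599, 1999.
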